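\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}_d}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fskew}{f_{\mathrm{skew}}}
\newcommand{\fshift}{f_{\mathrm{shift}}}

\title{The Exact Rate of Dirichlet Zeroth-Order Optimization\\ on the Simplex Is $T^{-2/7}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zrnic and Mazumdar proved an $\mathcal O(T^{-1/4})$ rate for projected gradient descent and exponential weights with a one-point Dirichlet gradient estimator. We determine the worst-case rates of both methods up to universal constants. On smooth convex objectives, the exponent $1/4$ is tight for every fixed Dirichlet parameter. Tuning that parameter gives $(d^2/T)^{2/7}$ and $(d\log d/T)^{2/7}$, respectively, and nothing better. For $T\le d^8$, no other permutation-invariant perturbation improves these rates. For the first-order gap, no such perturbation improves the exponent $1/4$ at any horizon.
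\end{abstract}

\section{Introduction}

An objective that depends on an allocation or a mixed strategy can often be evaluated only on the probability simplex $\Delta_d$. For this setting, Zrnic and Mazumdar \cite{zm} estimate the gradient at $x$ from one function value at $(1-\delta)x+\delta u$, where $u\sim\Dir(\alpha\one)$. With this estimator, they bound the first-order gap of projected gradient descent and of exponential weights by $\mathcal O(T^{-1/4})$, and deduce the same bound on the error for convex objectives. The parameter $\alpha$ enters their rates only through a leading factor $d(\alpha d+1)$.

Existing work does not say how far these rates can be improved. The spherical estimator of Flaxman et al.\ \cite{fkm} leads to the exponent $1/3$ on smooth convex objectives \cite{st}, and a nearly linear dependence on $d$ is possible if queries may leave the simplex \cite{gas}. These analyses use that the mean of the estimator is the gradient of a smoothed objective. Lam and Zhang \cite{lz} study Dirichlet mixtures centered at the current point and identify third moments as the source of first-order bias. The closest lower bounds are those of Hu et al.\ \cite{hu}: a gradient oracle with variance $\delta^{-2}$ can force error $T^{-1/4}$ if its bias is $\delta$, and $T^{-1/3}$ if its bias is $\delta^2$. Their oracle is chosen adversarially, so these bounds do not apply to a given estimator. More elaborate methods reach the exponent $1/2$ with a larger power of $d$ \cite{bjlr,odg}.

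This note gives matching upper and lower bounds for the two methods of \cite{zm}. Section~\ref{sec:est} splits the bias of the estimator into two parts. Shifting the query toward the center costs $\delta^2$ in function value, and the skewness of the perturbation costs $\delta/(\alpha d+1)$. Raising $\alpha$ thus trades skewness for variance. Because coordinates are nonnegative, other perturbations face the same trade-off. Section~\ref{sec:alg} shows that both algorithms pay all of these costs, for every step size.

We now fix the setting. Let $d\ge3$, and let $\F$ be the class of functions on $\Delta_d$ with
\begin{equation}\tag{A1}\label{eq:A1}
|f(x)|\le1,\qquad \|\nabla f(x)-\nabla f(y)\|\le\|x-y\|,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Both algorithms start at $x^{(1)}=\one/d$, keep their parameters constant during the run, and return $\bar x=\frac1T\sum_{t=1}^Tx^{(t)}$. The two quantities bounded in \cite{zm} have worst-case values
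$$\Err=\sup_{f\in\F\text{ convex}}\Big(\E f(\bar x)-\min_{\Delta_d} f\Big),\qquad
\Gap=\sup_{f\in\F}\max_{x^*\in\Delta_d}\frac1T\sum_{t=1}^T\E\nabla f(x^{(t)})^\top(x^{(t)}-x^*).$$
Convexity and \eqref{eq:A1} give $\Err\le\Gap\le3$. Put
$$N=d^2\ \text{ for projected gradient descent},\qquad N=d\log d\ \text{ for exponential weights},\qquad \eps=N/T.$$
For $T>N$, with the best $\delta$ and the best step size, we prove the following orders.
\begin{center}
\begin{tabular}{lll}
\toprule
Law of $u$ & $\Err$ & $\Gap$\\
\midrule
Dirichlet, $\alpha$ and $d$ fixed & $T^{-1/4}$ & $T^{-1/4}$\\
Dirichlet, best $\alpha$ & $\eps^{2/7}$ & $\eps^{1/4}$\\
Best permutation-invariant law, $T\le Nd^7$ & $\eps^{2/7}$ & $\eps^{1/4}$\\
Best permutation-invariant law, $T>Nd^7$ & $(d\eps)^{1/3}$, up to $(\log T)^{1/3}$ & $\eps^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds concern this family of methods, not all algorithms. They use only exact evaluations of affine and convex quadratic functions of two coordinates. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $(\cdot)_+$ is the coordinatewise positive part.

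\section{Bias of the gradient estimator}\label{sec:est}

We first bound the bias of the Dirichlet estimator, in Theorem~\ref{thm:bias} and Corollary~\ref{cor:bias}. Lemma~\ref{lem:skew} then computes the bias of a general perturbation on two quadratics.

A \emph{perturbation law} is a permutation-invariant law $\mu$ on $\Delta_d$ other than the point mass at $\one/d$. Let $u\sim\mu$, $P_d=I_d-\frac1d\one\one^\top$, $v=P_du$ and $w=v_1-v_2$. Each of $\|v\|$, $|v_i-v_j|$ and $\|(\pm v)_+\|_1$ is at most $1$. By symmetry,
$$\E v=0,\qquad \E vv^\top=sP_d,\qquad\text{where } s=\frac1{dm}\text{ for some }m\ge1 .$$
For $\Dir(\alpha\one)$ we have $m=\alpha d+1$. For $\delta\in(0,1)$, the estimator and its mean are
$$\tilde g=\frac1{\delta s}f(q)v,\qquad q=(1-\delta)x+\delta u,\qquad g(x)=\E\tilde g .$$
For the Dirichlet law this is exactly the estimator of \cite{zm}.

\begin{theorem}[Mean of the Dirichlet estimator]\label{thm:bias}
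Let $f\in\F$ and $\mu=\Dir(\alpha\one)$. For all $x,x'\in\Delta_d$,
$$\left|g(x)^\top(x-x')-\E\nabla f(q)^\top(x-x')\right|\le\frac{4\delta}{m+1}.$$
\end{theorem}

\begin{proof}
We use two classical facts about the Dirichlet law (see \cite{seth}). Multiplying its density by $d\,u_i$ gives the density of $\Dir(\alpha\one+e_i)$. The latter is the law of $(1-W)u+We_i$, where $W\sim\mathrm{Beta}(1,\alpha d)$ is independent of $u$. Hence
$$g_i(x)=\frac m\delta\E[(d\,u_i-1)f(q)]=\frac m\delta\E\big[f(q+\delta W(e_i-u))-f(q)\big].$$
We have $\E W=1/m$, $\E W^2=2/(m(m+1))$ and $\|e_i-u\|^2\le2$. By smoothness,
$$\left|g_i(x)-\E\nabla f(q)^\top(e_i-u)\right|\le\frac{2\delta}{m+1}.$$
The claim follows since $\sum_i(x_i-x_i')(e_i-u)=x-x'$ and $\|x-x'\|_1\le2$.
\end{proof}

Part (a) below removes the factor $d(\alpha d+1)$ from \cite[Corollary 2.2]{zm}. Part (b) uses the observation of Devolder et al.\ \cite{dgn} that a gradient taken at a shifted point causes only a second-order error.

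\begin{corollary}[Dimension-free bias]\label{cor:bias}
In the setting of Theorem~\ref{thm:bias},
\begin{itemize}
\item[(a)] $|(g(x)-\nabla f(x))^\top(x-x')|\le4\delta$;
\item[(b)] if $f$ is convex, then $f(x)-f(x')\le g(x)^\top(x-x')+4\delta/m+\delta^2$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\|q-x\|\le\sqrt2\delta$ and $\|x-x'\|\le\sqrt2$, so (a) follows from Theorem~\ref{thm:bias} and \eqref{eq:A1}. For (b), subtract $f(x')\ge f(q)+\nabla f(q)^\top(x'-q)$ from $f(x)\le f(q)+\nabla f(q)^\top(x-q)+\delta^2$. This gives, for every $u\in\Delta_d$,
\begin{equation}\label{eq:shift}
f(x)-f(x')\le\nabla f(q)^\top(x-x')+\delta^2 .
\end{equation}
Now take expectations and apply Theorem~\ref{thm:bias}.
\end{proof}

For any perturbation law, the vector $\E[w^2v]$ sums to zero, its first two entries agree, and its other entries agree. We may therefore define the \emph{skewness} $\kappa$ of $\mu$ by
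$$\E[w^2v]=\kappa sP_d(e_1+e_2).$$
Write $D(x)=x_1-x_2$ and $S(x)=x_1+x_2$. Our two quadratics are
$$\fskew=\frac14D^2-\frac{\delta\kappa}8S\quad(\text{used when }\kappa>0),\qquad \fshift=\frac14\Big(D-\frac12\Big)^2 .$$
The first is minimized only where $S=1$, but the estimator pushes $S$ toward $0$. The second is minimized where $D=\frac12$, but the estimator pushes $D$ past this value.

\begin{lemma}[Nonnegativity forces skewness]\label{lem:skew}
For every perturbation law:
\begin{itemize}
\item[(a)] $\kappa\le1$, and $\kappa\ge\frac1{2m}$ whenever $m\le d/2$. For the Dirichlet law, $\kappa=\frac2{m+1}$.
\item[(b)] The functions $\fskew$ and $\fshift$ are convex, lie in $\F$, and have
\begin{equation}\label{eq:field}
g(x)=P_d\Big[\tfrac12\big((1-\delta)D(x)-b\big)(e_1-e_2)+\theta(e_1+e_2)\Big],
\end{equation}
where $(b,\theta)=(0,\delta\kappa/8)$ for $\fskew$ and $(b,\theta)=(1/2,\delta\kappa/4)$ for $\fshift$.
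\end{itemize}
\end{lemma}

\begin{proof}
\textit{(a)} We have $\kappa s(1-\frac2d)=\E[w^2v_1]=\frac12\E[w^2(v_1+v_2)]\le s(1-\frac2d)$, so $\kappa\le1$. Since $\sum_iv_i=0$, we also have $\E[w^2v_1]=\E v_1^3-\E v_1^2v_2=\frac d{d-1}\E v_1^3$. With $V=\E v_1^2=\frac{d-1}ds$, this means
$$\kappa=\frac d{d-2}\cdot\frac{\E v_1^3}V .$$
Because $u_1\ge0$, the Cauchy--Schwarz inequality gives
$$V^2=(\E u_1v_1)^2\le\E u_1\cdot\E u_1v_1^2=\frac1d\Big(\E v_1^3+\frac Vd\Big).$$
Rearranging yields $\kappa\ge\frac{d-1-m}{m(d-2)}$, which is at least $\frac1{2m}$ if $m\le d/2$. For the Dirichlet law, $u_1\sim\mathrm{Beta}(\alpha,(d-1)\alpha)$, and the moments of this distribution give $\E v_1^3/V=\frac{2(d-2)}{d(m+1)}$.

\textit{(b)} Both Hessians equal $\frac12(e_1-e_2)(e_1-e_2)^\top$, which has norm $1$, and both functions are bounded by $1$. To obtain \eqref{eq:field}, substitute $D(q)=(1-\delta)D(x)+\delta w$, expand, and use $\E v=0$, $\E vv^\top=sP_d$ and the definition of $\kappa$.
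\end{proof}

\section{Exact rates of the algorithms}\label{sec:alg}

Lemmas~\ref{lem:pgd} and~\ref{lem:ew} analyze the two algorithms for an arbitrary perturbation law, any $\delta\in(0,1)$ and any step size $\eta>0$. Theorems~\ref{thm:main} and~\ref{thm:tuning} then give the rates. We use the notation
$$L=\frac\eta{\delta s},\qquad \sigma^2=\frac1{\delta^2s},\qquad \rho=\frac{\sqrt{m\eps}}\delta,\qquad
\Reg=\max_{x^*\in\Delta_d}\frac1T\sum_{t=1}^T\E g(x^{(t)})^\top(x^{(t)}-x^*).$$
Thus $\eta\tilde g=Lf(q)v$, $\E\tilde g_i^2\le\sigma^2$ and $\rho\ge1/T$. Every round draws an independent $u$. In one-step calculations we drop the time index, write $x^+$ for the next iterate, and let $\E_t$ denote expectation given the past. We abbreviate $D_t=D(x^{(t)})$.

For each algorithm we define a quantity $R\ge\rho$ and show that $\Err\gtrsim\min\{1,R\}$. We also show that the algorithm follows the biased field \eqref{eq:field} when $R$ is small. Precisely, for a universal constant $c_0\in(0,1)$:
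\begin{itemize}
\item[(P1)] if $\kappa>0$ and $R\le c_0\delta\kappa$, the run on $\fskew$ has $\E S(\bar x)\le\frac34$;
\item[(P2)] if $\kappa\le\frac14$ and $R\le c_0\delta$, the run on $\fshift$ has $\E D(\bar x)\ge\frac12+\frac\delta8$.
\end{itemize}

\subsection{Projected gradient descent}

The first update is
\begin{equation}\tag{PGD}\label{eq:PGD}
x^+=\Pi_{\Delta_d}(x-\eta\tilde g),
\end{equation}
where $\Pi_{\Delta_d}$ is the Euclidean projection. Here $\rho=\sigma\sqrt{d/T}$.

\begin{lemma}[Projected gradient descent]\label{lem:pgd}
Let $R=\frac1{\eta T}+\eta d\sigma^2$, so that $\min_\eta R=2\rho$. Then \eqref{eq:PGD} satisfies (a) $\Reg\le R$ for every $f\in\F$; (b) $\Err\gtrsim\min\{1,R\}$; (c) properties (P1) and (P2).
\end{lemma}

\begin{proof}
\textit{(a)} As usual, the projection is nonexpansive, so
\begin{equation}\label{eq:onestep}
\E_t\|x^+-x^*\|^2\le\|x-x^*\|^2-2\eta g(x)^\top(x-x^*)+\eta^2d\sigma^2 .
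\end{equation}
Summing over $t$ proves (a).

\textit{(b)} Put $\lambda=\eta\sigma^2=L/\delta$ and $\xi=-\eta\tilde g$. We proceed in three steps.

\emph{Step 1: $\Err\gtrsim\min\{1,\lambda\}$.} Take $f=-\frac12-\gamma D$ with $\gamma=\min\{1,\lambda\}/6144$. Given $x$ and $|w|$, the increment $\xi_1-\xi_2$ equals $-a$ or $a+2L\gamma\delta w^2$ with equal probability, where
$$a=L|w|\Big(\tfrac12+\gamma(1-\delta)D(x)-\gamma\delta|w|\Big)\in\Big[\tfrac14L|w|,\,L|w|\Big].$$
Let $\omega=\min\{L|w|,1\}^2$, and let $\phi$ be the nondecreasing, $\frac32$-Lipschitz function of Lemma~\ref{lem:phi}. We claim that
$$\phi\big(D(x)+a+2L\gamma\delta w^2\big)-\phi\big(D(x)+a\big)\le\omega/32 .$$
If $a\ge2$, both terms equal $1$. Otherwise $L^2w^2\le64\omega$, and the difference is at most $3(\gamma/\lambda)L^2w^2\le\omega/32$. Since $\omega/16\le\min\{a,1\}^2\le\omega$, Lemmas~\ref{lem:phi} and~\ref{lem:proj}(a) now give
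$$2\,\E[\phi(D_{t+1})-\phi(D_t)]\le\E\omega\cdot\Big(12\,\E(1-D_t)-\frac1{32}\Big).$$
The left sides have a nonnegative sum because $\phi(D_1)=0$, and $\E\omega>0$. So $\E(1-D(\bar x))\ge1/384$, and the error is at least $\gamma/384$.

\emph{Step 2: $\Err\gtrsim\min\{1,d\lambda\}$.} By Step 1 we may assume $d\ge7000$ and $L\le\lambda\le1/14$. Choose a sign $\zeta$ with $\E\|(\zeta v)_+\|^2\ge\frac12\E\|v\|^2\ge ds/3$. Take $f(x)=-\zeta/2-\gamma x_1$ with $\gamma=\min\{1,d\lambda\}/576$. Then $\xi=L|f(q)|\zeta v$ with $|f(q)|\in[\frac14,1]$, and $\E_t\xi=L\gamma\delta sP_de_1$.

Let $G(x)=4x_1-1-\|x\|^2$ and $J=\nabla G(x)^\top\xi-\|\xi_+\|^2$. Using $\|\nabla G\|\le6$ and $\|\xi\|\le L$, we get
$$\E_tJ\le6L\gamma\delta s-\frac{L^2ds}{48}\le-\frac{L^2ds}{96},\qquad \E_tJ^2\le72L^2s+2L^4ds\le\frac{L^2ds}{48}.$$
By Lemma~\ref{lem:proj}(b) and the inequality $(G+J)_+^2\le G_+^2+2G_+J+J^2$,
$$\E_tG(x^+)_+^2\le G(x)_+^2+\frac{L^2ds}{48}\big(1-G(x)_+\big).$$
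Since $G(x^{(1)})\le0$, summing gives $\frac1T\sum_t\E G(x^{(t)})_+\le1$. As $G(x)\ge4x_1-2$, we conclude that $\E\bar x_1\le\frac34$. The error is at least $\gamma/4$.

\emph{Step 3: $\Err\gtrsim\min\{1,1/(\eta T)\}$.} By Step 2 we may assume $\eta Td\lambda\le1/18$. Take $f(x)=-\gamma x_1$ with $\gamma=\min\{1,1/(\eta T)\}/36$. Applying \eqref{eq:onestep} with $x^*=x^{(1)}$ gives
$$\E\|x^{(t)}-x^{(1)}\|^2\le2\eta\gamma T+\eta Td\lambda\le1/9\qquad(t\le T).$$
Hence $\E\bar x_1\le\frac1d+\frac13\le\frac23$, and the error is at least $\gamma/3$.

\textit{(c)} For $\fskew$, Eq.~\eqref{eq:field} gives $g(x)^\top(x-e_3)\ge\frac{\delta\kappa}8S(x)$. By (a), $\E S(\bar x)\le8R/(\delta\kappa)$, which proves (P1). For $\fshift$ with $\kappa\le\frac14$, Eq.~\eqref{eq:field} and $0\le1-S\le1-D$ give
$$g(x)^\top(x-e_1)\ge\psi(D(x)),\qquad \psi(r)=\frac12\Big(\frac12-\frac\delta8-(1-\delta)r\Big)(1-r).$$
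The function $\psi$ is convex, so $\psi(\E D(\bar x))\le R$ by (a). On the other hand, $\psi(r)\ge3\delta/64$ for all $r\le\frac12+\frac\delta8$. This proves (P2).
\end{proof}

\subsection{Exponential weights}

The second update is
\begin{equation}\tag{EW}\label{eq:EW}
x_i^+=\frac{x_i\exp(-\eta\tilde g_i)}{\sum_jx_j\exp(-\eta\tilde g_j)} .
\end{equation}
Here $\rho=\sigma\sqrt{\log d/T}$, or equivalently $\delta\rho=\sqrt{\log d/(sT)}$. The regret bound is of no use for large $\eta$, so the lower bounds work with the order of the weights instead.

\begin{lemma}[Exponential weights]\label{lem:ew}
Let $R=\frac{\log d}{\eta T}+\rho$. Then \eqref{eq:EW} satisfies (a) $\Reg\le2\rho$ for every $f\in\F$, if $\rho\le1$ and $\eta=\sigma^{-1}\sqrt{\log d/T}$. For every $\eta$, it also satisfies (b) $\Err\gtrsim\min\{1,R\}$ and (c) properties (P1) and (P2).
\end{lemma}

\begin{proof}
\textit{(a)} This is the standard second-order bound \cite{auer}. We have $|\eta\tilde g_i|\le L=\delta\rho\le1$, so
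$$\log\sum_jx_je^{-\eta\tilde g_j}\le-\eta x^\top\tilde g+\eta^2\sum_jx_j\tilde g_j^2 .$$
Telescoping $\mathrm{KL}(x^*\|x^{(t)})$ gives $\Reg\le\frac{\log d}{\eta T}+\eta\sigma^2=2\rho$.

\textit{(b)} Let $z^{(t)}$ be the sum of the vectors $\xi=-f(q)v$ over the rounds before $t$. Then $x_i^{(t)}\propto\exp(Lz_i^{(t)})$. The entries of $z^{(t)}$ sum to zero, so $\sum_i\exp(hz^{(t)}_i)\ge d$ for every $h$.

\emph{Step 1: $\Err\gtrsim1$ if $sT\le1$.} Take $f=-\frac12-\gamma D$ with $\gamma=1/200$. Fix $t\le T$, let $w_k$ be the value of $w$ in round $k$, and put $V=\sum_{k<t}w_k^2$. Then
$$z_1^{(t)}-z_2^{(t)}=\frac12\sum_{k<t}w_k+\gamma U,\qquad U=(1-\delta)\sum_{k<t}D_kw_k+\delta V .$$
Since $\E V\le2$, we have $V\le4$ with probability at least $\frac12$. Condition on values of $(|w_k|)_{k<t}$ with $V\le4$. If $V=0$, then $D_t=0$, so assume $V>0$. Each sign of $w_k$ is uniform and independent of the past. The Paley--Zygmund inequality and symmetry give $\sum_{k<t}w_k\le-\sqrt V/2$ with probability at least $3/32$. Also $\E|U|\le\sqrt V+V\le3\sqrt V$, so $\gamma U>\sqrt V/4$ with probability at most $12\gamma$. Removing the conditioning,
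$$\PP(D_t\le0)\ge\tfrac12\big(\tfrac3{32}-12\gamma\big)\ge\tfrac1{60}.$$
The error is therefore at least $\gamma/60$.

In the next two steps we take $f(x)=-\frac12-\gamma x_1$ with $\gamma\le\frac12$. Then $\xi=|f(q)|v$ with $|f(q)|\in[\frac12,1]$, and $\E_t\xi=\gamma\delta sP_de_1$. Using $e^y\le1+y+y^2$ for $y\le1$, we obtain
\begin{equation}\label{eq:mgf}
\E\exp(hz_i^{(t)})\le\exp\big(sT(h\gamma\delta+h^2)\big)\qquad(0<h\le1,\ t\le T).
\end{equation}

\emph{Step 2: $\Err\gtrsim\min\{1,\rho\}$ if $sT>1$.} Put
$$\ell=\tfrac14\min\{1,\delta\rho\},\qquad \gamma=\tfrac1{96}\min\{1,\ell/\delta\}\gtrsim\min\{1,\rho\}.$$
We follow the auxiliary probability vector $p_i^{(t)}\propto\exp(\ell z_i^{(t)})$, whose entries have the same order as those of $x^{(t)}$. By \eqref{eq:mgf} with $h=2\ell$, and since $\ell^2sT\le\frac1{16}\log d$,
\begin{equation}\label{eq:spread}
\E\|p^{(t)}\|^2\le d^{-1}\exp(6\ell^2sT)\le d^{-5/8}\le\tfrac23 .
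\end{equation}
Let $Y_t=-\log(d\,p_1^{(t)})$. Then $Y_1=0$, and the increment of $Y$ is
$$I=\ell(p-e_1)^\top\xi+K,\qquad K=\log\sum_ip_ie^{\ell\xi_i}-\ell p^\top\xi .$$
Write $\Var_p(\xi)$ for the variance of $\xi_i$ when $i\sim p$. By Taylor's theorem, $K=\frac{\ell^2}2\Var_{p'}(\xi)$, where $p'_i\propto p_ie^{h\xi_i}$ for some $h\in(0,\ell)$. As $|\xi_i-\xi_j|\le1$, we have $p'_i/p_i\in[\frac12,2]$. Hence
$$\frac{\ell^2}{16}\Var_p(v)\le K\le\ell^2\Var_p(v)\le1,\qquad \E_t\Var_p(v)=s(1-\|p\|^2).$$
The linear term of $I$ has conditional mean in $[-\ell^2s/96,0]$ and conditional second moment at most $2\ell^2s$. Together with \eqref{eq:spread}, this gives
$$\E I\ge\ell^2s/96,\qquad|\E_tI|\le\ell^2s,\qquad\E_tI^2\le6\ell^2s .$$
Put $k=\ell^2s(t-1)$. Then $\E Y_t\ge k/96$, and splitting $Y_t$ into its predictable and martingale parts gives $\E Y_t^2\le2k^2+12k$. Since $T>1/s\ge3$, every $t\ge T/2$ has $k\ge\ell^2sT/4=\min\{sT,\log d\}/64\ge1/64$. For these $t$,
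$$\PP(Y_t>0)\ge(\E Y_t)^2/\E Y_t^2\gtrsim1 .$$
When $Y_t>0$, the first weight is not the largest, so $x_1^{(t)}\le\frac12$. Thus the error is $\gtrsim\gamma$.

\emph{Step 3: $\Err\gtrsim\min\{1,\frac{\log d}{\eta T}\}$.} By Steps 1 and 2 we may assume $\rho\le1$ and $\frac{\log d}{\eta T}\ge2\rho$. Then $L\le\delta\rho/2\le1$ and $L^2sT\le\frac14\log d$. Take $\gamma=\frac14\min\{1,\frac{\log d}{\eta T}\}$. By \eqref{eq:mgf} with $h=L$,
$$\E x_1^{(t)}\le d^{-1}\exp(\eta\gamma T+L^2sT)\le d^{-1/2}\le\tfrac23 .$$
The error is at least $\gamma/3$.

\textit{(c)} In both (P1) and (P2) we have $\rho\le1$. Let $M$ be as in Lemma~\ref{lem:max}, so that $\E M\lesssim\rho T$. Put $A_t=\frac12\sum_{k<t}((1-\delta)D_k-b)$. By \eqref{eq:field}, for all $t\le T$ and all $i,j$,
\begin{equation}\label{eq:logits}
\Big|\frac1\eta\log\frac{x_i^{(t)}}{x_j^{(t)}}-(y_i-y_j)\Big|\le M,\qquad y=\big(-A_t-\theta(t-1),\ A_t-\theta(t-1),\ 0,\dots,0\big).
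\end{equation}
We now argue on each sample path.

Consider $\fskew$, for which $b=0$ and $\theta=\delta\kappa/8$. By \eqref{eq:logits}, if $|A_t|>M/2$, then $D_t$ and $A_t$ have opposite signs. The increments of $A_t$ are at most $\frac12$ in size, so $|A_t|\le(M+1)/2$ for all $t\le T$. Whenever $\theta(t-1)\ge2M+1$, Eq.~\eqref{eq:logits} therefore gives $x_3^{(t)}\ge\max\{x_1^{(t)},x_2^{(t)}\}$, and so $S(x^{(t)})\le\frac23$. At most $(2M+2)/\theta$ rounds fail this condition. Hence
$$\E S(\bar x)\le\frac23+\frac{2\E M+2}{\theta T},$$
which proves (P1) for small enough $c_0$.

Now consider $\fshift$, for which $b=\frac12$ and $\theta\le\delta/16$. Let $n+1$ be the last round $t\le T$ with $D_t<\frac34$; it exists because $D_1=0$. In that round $x_1<\frac78$, so $x_j/x_1\ge1/(8d)$ for some $j\ne1$. Put $B=M+\log(8d)/\eta$. Whether $j=2$ or $j\ge3$, Eq.~\eqref{eq:logits} gives $A_{n+1}\ge-B-\delta n/16$. Equivalently,
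$$(1-\delta)\sum_{t\le n}D_t\ge n\Big(\frac12-\frac\delta8\Big)-2B .$$
Let $Q=\sum_{t\le n}(\frac12+\frac\delta4-D_t)$, and note that $Q\le2n$. Since $(1-\delta)(\frac12+\frac\delta4)\le\frac12-\frac\delta4$, we get
$$2B\ge(1-\delta)Q+\frac{\delta n}8\ge\Big(1-\delta+\frac\delta{16}\Big)Q .$$
So $Q\le32B$. All rounds after $n+1$ have $D_t\ge\frac34\ge\frac12+\frac\delta4$. Therefore
$$\E D(\bar x)\ge\frac12+\frac\delta4-\frac{32\,\E B+2}T .$$
As $\E B+1\lesssim RT$, this proves (P2) for small enough $c_0$.
\end{proof}

\subsection{Matching bounds and optimal tuning}

The two lemmas lead to the same formulas for both algorithms. Only the value of $N$ differs.

\begin{theorem}[Matching bounds]\label{thm:main}
For every perturbation law, every $\delta\in(0,1)$ and every $\eta>0$, both \eqref{eq:PGD} and \eqref{eq:EW} satisfy
$$\Err\gtrsim\min\Big\{1,\ \frac{\sqrt{m\eps}}\delta+\delta\kappa_++\delta^2\Big\},\qquad
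\Gap\gtrsim\min\Big\{1,\ \frac{\sqrt{m\eps}}\delta+\delta\Big\}.$$
For the Dirichlet law with any $\alpha>0$ and $m=\alpha d+1$, these bounds are attained:
$$\inf_\eta\Err\asymp\min\Big\{1,\ \frac{\sqrt{m\eps}}\delta+\frac\delta m+\delta^2\Big\},\qquad
\inf_\eta\Gap\asymp\min\Big\{1,\ \frac{\sqrt{m\eps}}\delta+\delta\Big\}.$$
\end{theorem}

\begin{proof}
Part (b) of Lemma~\ref{lem:pgd} or~\ref{lem:ew} gives $\Gap\ge\Err\gtrsim\min\{1,R\}\ge\min\{1,\rho\}$.

Suppose $\kappa>0$. If $R>c_0\delta\kappa$, then $\Err\gtrsim\delta\kappa$ already. Otherwise (P1) applies, and since $\fskew-\min\fskew\ge\frac{\delta\kappa}8(1-S)$, we get $\Err\ge\delta\kappa/32$.

It follows that $\Gap\ge\Err\gtrsim\delta$ if $\kappa>\frac14$ or $R>c_0\delta$. In the remaining case (P2) applies. We have $\min\fshift=0$ and $\nabla\fshift(x)^\top(x-e_2)=\frac12(D(x)-\frac12)(D(x)+1)$, which is convex in $x$. Jensen's inequality gives $\Err\ge\delta^2/256$ and $\Gap\ge3\delta/32$. This proves the lower bounds.

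For the Dirichlet law, $\kappa\asymp1/m$ by Lemma~\ref{lem:skew}. The upper bounds are trivial if $\rho>1$. Otherwise, part (a) of the relevant lemma provides a step size with $\Reg\le2\rho$. Corollary~\ref{cor:bias} and Jensen's inequality then give $\Gap\le2\rho+4\delta$ and $\Err\le2\rho+4\delta/m+\delta^2$.
\end{proof}

\begin{theorem}[Optimal tuning]\label{thm:tuning}
Suppose $T>N$. The following hold for both \eqref{eq:PGD} and \eqref{eq:EW}.
\begin{itemize}
\item[(a)] For the Dirichlet law with a given $\alpha$,
$$\inf_{\delta,\eta}\Err\asymp\min\big\{1,\ (\eps/m)^{1/4}+(m\eps)^{1/3}\big\}.$$
In particular, the rate $T^{-1/4}$ is tight for fixed $\alpha$ and $d$.
\item[(b)] Over Dirichlet laws, $\inf_{\alpha,\delta,\eta}\Err\asymp\eps^{2/7}$. This order is attained at $\delta=\eps^{1/7}$ and $\alpha d+1=1/\delta$.
\item[(c)] Over all perturbation laws, $\inf_{\mu,\delta,\eta}\Err\asymp\eps^{2/7}$ if $T\le Nd^7$. If $T>Nd^7$, then
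$$(d\eps)^{1/3}\lesssim\inf_{\mu,\delta,\eta}\Err\lesssim\big(d\eps\min\{d,\log T\}\big)^{1/3}.$$
\item[(d)] Over all perturbation laws, $\inf_{\mu,\delta,\eta}\Gap\asymp\eps^{1/4}$. This order is attained by the Dirichlet law with $\alpha=1/d$ and $\delta=\eps^{1/4}$.
\end{itemize}
\end{theorem}

\begin{proof}
We optimize the bounds of Theorem~\ref{thm:main}.

\textit{(a)} For every $\delta$ we have $\rho+\delta/m\ge(\eps/m)^{1/4}$ and $\rho+\delta^2\ge(m\eps)^{1/3}$. If $m\eps<1$, the choice $\delta=\min\{(m^3\eps)^{1/4},(m\eps)^{1/6}\}$ gives a matching upper bound. If $m\eps\ge1$, the upper bound is trivial.

\textit{(b)} One of the two terms in (a) decreases in $m$ and the other increases. Both equal $\eps^{2/7}$ at $m=\eps^{-1/7}$.

\textit{(c)} If $m\le d/2$, then $\kappa\ge1/(2m)$ by Lemma~\ref{lem:skew}. The lower bound in (a) then applies, so $\Err\gtrsim\eps^{2/7}$. If $m>d/2$, then $\rho+\delta^2\gtrsim(d\eps)^{1/3}$. Thus every law has $\Err\gtrsim\min\{\eps^{2/7},(d\eps)^{1/3}\}$, and the first term is the minimum exactly when $T\le Nd^7$. The upper bounds come from (b) and from Lemma~\ref{lem:sym} with $\delta=\min\{\frac12,(m\eps)^{1/6}\}$, together with $\Err\le3$.

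\textit{(d)} Since $m\ge1$, we have $\rho+\delta\ge\eps^{1/4}$. The stated parameters have $m=2$ and $\rho+\delta\le3\eps^{1/4}$.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:phi}
Let $\phi(r)=3r^2-2r^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For $r\le1$ and $a\ge0$,
$$\phi(r+a)+\phi(r-a)-2\phi(r)\le\min\{a,1\}^2\big(12(1-r)-1\big).$$
\end{lemma}

\begin{proof}
Call the left side $H(r)$. Then $H(1)=-\phi(a)\le-\min\{a,1\}^2$. The function $\phi'(r)+6r^2=\max\{6r,6r^2\}$ is convex, so $H'\ge-12a^2$. Also $H'\ge-3$, since $0\le\phi'\le\frac32$. Integrating $H'\ge-12\min\{a,1\}^2$ from $r$ to $1$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $x\in\Delta_d$, $\one^\top\xi=0$, $x^+=\Pi_{\Delta_d}(x+\xi)$ and $G(x)=4x_1-1-\|x\|^2$. Then
\begin{itemize}
\item[(a)] $D(x^+)\le(D(x)+\xi_1-\xi_2)_+$;
\item[(b)] if $\|\xi_+\|_1\le1$, then $G(x^+)_+\le\big(G(x)+\nabla G(x)^\top\xi-\|\xi_+\|^2\big)_+$.
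\end{itemize}
\end{lemma}

\begin{proof}
Put $y=x+\xi$. The projection has the form $x_i^+=(y_i-\nu)_+$, and $\nu\ge0$ because $\sum_iy_i=1$.

\textit{(a)} This follows from $r_+-r'_+\le(r-r')_+$.

\textit{(b)} By convexity of $r\mapsto r_+^2$, we have $(y_i-\nu)_+^2\ge(y_i)_+^2-2\nu(y_i)_+$. We also have $(y_i)_+^2\ge x_i^2+2x_i\xi_i+(\xi_i)_+^2$, with equality if $\xi_i\ge0$ and by convexity otherwise. Since $\|y_+\|_1\le2$,
$$\|x^+\|^2\ge\|x\|^2+2x^\top\xi+\|\xi_+\|^2-4\nu .$$
If $x_1^+>0$, then $4x_1^+=4x_1+4\xi_1-4\nu$, and subtracting proves the claim. If $x_1^+=0$, then $G(x^+)<0$.
\end{proof}

\begin{lemma}\label{lem:max}
Run \eqref{eq:EW} on $f\in\F$ with any step size, and let
$$M=2\max_{t\le T}\Big\|\sum_{k<t}\big(\tilde g^{(k)}-g(x^{(k)})\big)\Big\|_\infty .$$
If $\rho\le1$, then $\E M\lesssim\rho T$.
\end{lemma}

\begin{proof}
Each coordinate $X_t$ of the sum is a martingale whose increments are bounded by $2/(\delta s)$ and have conditional variance at most $\sigma^2$. Let $h=\frac1{2\sigma}\sqrt{\log d/T}$, so that $2h/(\delta s)=\delta\rho\le1$. Then $\exp(\pm hX_t-h^2\sigma^2(t-1))$ are supermartingales. The maximal inequality and a union bound give
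$$\PP\Big(hM/2\ge\tfrac14\log d+\log(2d)+r\Big)\le e^{-r}\qquad(r\ge0).$$
Hence $\E M\lesssim(\log d)/h=2\rho T$.
\end{proof}

\begin{lemma}\label{lem:sym}
Suppose $T\ge d^2$. There is a perturbation law with $m\le32\,d\min\{d,\log T\}$ for which both algorithms satisfy $\inf_\eta\Err\lesssim\rho+\delta^2$ for every $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
We give one law for each term of the minimum. In both cases we may assume $\rho\le1$ and choose $\eta$ with $\Reg\le2\rho$. Let $f\in\F$ be convex with minimizer $x^*$.

The first law is uniform on the sphere inscribed in $\Delta_d$, and has $m=(d-1)^2$. By the divergence theorem, as in \cite{fkm}, $g(x)=P_d\E\nabla f((1-\delta)x+\delta u')$ with $u'$ uniform in the inscribed ball. Then \eqref{eq:shift} gives $\Err\le2\rho+\delta^2$.

The second law is a truncated Gaussian. Let $Z\sim\mathcal N(0,s_0P_d)$ with $s_0=1/(16d^2\log T)$, and let $\chi(z)=\min\{1,(2-2d\|z\|_\infty)_+\}$. Set $v=Z$ with probability $\chi(Z)$ and $v=0$ otherwise, so that $u=\one/d+v\in\Delta_d$. The Gaussian tail bound gives $\pi:=\PP(\chi(Z)<1)\le2d/T^2\le2/27$. By the Cauchy--Schwarz inequality, $s_0\ge s\ge(1-\sqrt{3\pi})s_0\ge s_0/2$, so $m\le32d\log T$.

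Write $q_Z=(1-\delta)x+\delta(\one/d+Z)$. Gaussian integration by parts, applied to the Lipschitz function $\chi(Z)f(q_Z)$ extended by zero, gives
$$\frac s{s_0}g(x)=P_d\E[\chi(Z)\nabla f(q_Z)]+\frac1\delta P_d\E[f(q_Z)\nabla\chi(Z)].$$
The last term has norm at most $2d\pi/\delta\le4\rho$. Using \eqref{eq:shift} and $\E\chi(Z)\ge\frac12$, we obtain
$$\tfrac12\big(f(x)-f(x^*)\big)\le\frac s{s_0}g(x)^\top(x-x^*)+\delta^2+6\rho .$$
Averaging over the iterates proves the claim.
\end{proof}

\end{document}
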